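# THEME: Tropical Hilbert Embeddings under Minor Exclusion

Claude

*Autonomous unpublished manuscript*

## Abstract

The Abel–Jacobi map places a metric graph in a flat torus, its tropical Jacobian. Zhang et al. (2026) showed that the squared distance induced on the graph is the path metric minus the effective resistance. Effective resistance is a squared Euclidean distance, and we ask how far this difference is from being one. We prove that if the graph has no $K_h$ minor, its tropical polarization distance embeds in Hilbert space with distortion $O(h^2)$, whatever the genus and the edge lengths. In particular, a single constant serves all planar graphs. For unrestricted graphs of genus $g$, the worst-case distortion is $\Theta(\sqrt{\log g})$. The constant bound is not inherited from the ambient torus, whose distortion is unbounded already for series-parallel graphs. We obtain two forbidden-minor characterizations. In a minor-closed class, the Abel–Jacobi images have bounded distortion exactly when some complete graph is excluded, and the Jacobians have bounded distortion exactly when some bundle of parallel edges is excluded.

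## 1 Introduction

A metric graph $\Gamma$ carries three natural distances: the path metric $d_\Gamma$, the effective resistance or Arakelov–Green distance $M_{AG}$, and the polarization distance $d_{\rm Trop}$ between Abel–Jacobi images in the tropical Jacobian. Zhang et al. (2026) related them by the identity

$$d_{\rm Trop}(x,y)^2=d_\Gamma(x,y)-M_{AG}(x,y).\tag{1}$$

Their descriptor of neuronal morphology is the spectrum of $M_{AG}$, and its analysis uses the fact that $M_{AG}$ is a Euclidean distance matrix. This raises a question about the left side of (1). Can tropical distances also be represented by Euclidean vectors?

They cannot be represented exactly, because on a single loop $d_{\rm Trop}$ is a rescaled arc metric. An approximate representation does not follow formally from (1) either. The two terms on the right can cancel to any relative precision, so a constant-factor approximation of $d_\Gamma$ says nothing about their difference.

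We show that the answer is governed by graph minors. If $\Gamma$ has no $K_h$ minor, there is a map $F$ from $\Gamma$ to a Hilbert space with

$$d_{\rm Trop}(x,y)\ \le\ \|F(x)-F(y)\|\ \le\ 3600\,h^2\,d_{\rm Trop}(x,y)\qquad\text{for all }x,y\in\Gamma .$$

The contributions are:

- **Constant distortion under an excluded minor.** The bound above holds for all edge lengths and all points, including points inside edges. Conversely, every graph with a $K_h$ minor has edge lengths that force distortion $\Omega(\sqrt{\log h})$ (Theorem 3.2).
- **The sharp bound in the genus.** Every metric graph of genus $g\ge2$ embeds with distortion $O(\sqrt{\log g})$, and this order is attained (Theorem 3.3).
- **A different obstruction for the torus.** The worst distortion of the whole Jacobian is bounded above and below by unbounded functions of the size of the largest bond (Theorem 3.4). Together with Theorem 3.2, this decides for every minor-closed class whether its Abel–Jacobi images, and whether its Jacobians, have bounded distortion (Corollary 3.5).

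## 2 Related Work

**Tropical Jacobians.** The tropical Abel–Jacobi map (Mikhalkin and Zharkov, 2008) was studied edge by edge by Baker and Faber (2011) and algorithmically by Cao and Monod (2025). We take identity (1) from Zhang et al. (2026). We know of no earlier work on the Euclidean distortion of the Abel–Jacobi image.

**Flat tori.** A flat torus of dimension $g$ can require distortion $\Omega(\sqrt g)$ (Khot and Naor, 2006), and $O(\sqrt{g\log g})$ always suffices (Agarwal et al., 2020). This bound and Bourgain's (1985) bound $O(\log n)$ for $n$ points are the best published estimates we know that apply to $d_{\rm Trop}$. Our lower bound for Jacobians uses the semidefinite program of Heimendahl et al. (2022).

**Minor-free metrics.** Planar path metrics have worst-case Euclidean distortion $\Theta(\sqrt{\log n})$ (Rao, 1999; Newman and Rabinovich, 2003), and a recent preprint embeds them in $L_1$ with constant distortion (OpenAI, 2026). The closest earlier result is that $\sqrt{d_\Gamma}$ has bounded Euclidean distortion when a minor is excluded (Gupta, 2000; Lee et al., 2005, Theorem 5.1). Theorem 3.2 implies it (Lemma A.5). That proof sums over scales by using the gain from the square root. No such gain is available here, since $d_{\rm Trop}$ is locally proportional to arc length along each edge.

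**Random partitions and trees.** We use the single-scale coordinates of Rao (1999) and the sum over scales of Assouad (1983). Our partition lemma follows the method of Klein et al. (1993), in the form given by Lee (2016) for intersection graphs of connected regions. See Abrishami et al. (2025) and Davies et al. (2026) for recent treatments of such graphs. We claim no novelty for that lemma, but prove the version we need. The genus bound uses the random trees of Fakcharoenphol et al. (2004) and a reduction of Gupta et al. (2004). Estimating matching costs by tree cuts goes back to Charikar (2002).

## 3 Methodology

Both of our embeddings of the graph have two parts. The first records the edge currents modulo one. The second recovers the distance that the first misses. Proofs are in Appendix A.

### 3.1 Setting and the Phase Map

A model of $\Gamma$ is a finite connected loopless multigraph $G=(V,E)$ with oriented edges $e=(e^-,e^+)$ of lengths $\ell_e>0$. Chains $a\in\mathbb R^E$ have norm $\|a\|_\ell^2=\sum_e\ell_ea_e^2$. Let $Z_1$ be the space of circulations, $g=\dim Z_1$ the genus, and $H_1=Z_1\cap\mathbb Z^E$. The Jacobian is $\operatorname{Jac}(\Gamma)=Z_1/H_1$ with the quotient metric.

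The *unit current* $f^{xy}$ is the unit flow from $x$ to $y$ that satisfies $\ell_ef^{xy}_e=u(e^+)-u(e^-)$ for some potential $u$. Its energy $\|f^{xy}\|_\ell^2$ is $M_{AG}(x,y)$. Fix a base vertex $q$. The Abel–Jacobi image $\Phi(x)$ is the class of $[\gamma]-f^{qx}$, where $[\gamma]$ is the chain of any path from $q$ to $x$. The representatives of $\Phi(y)-\Phi(x)$ are the chains $j-f^{xy}$, where $j$ ranges over the set $\mathcal F_{\mathbb Z}(x,y)$ of integral unit flows. The distance between $\Phi(x)$ and $\Phi(y)$ is $d_{\rm Trop}(x,y)$.

For a pseudometric space $(X,m)$, the *distortion* $c_2(X,m)$ is the infimum of all $D\ge1$ for which some map $F$ into a Hilbert space satisfies $m(x,y)\le\|F(x)-F(y)\|\le D\,m(x,y)$.

On the Jacobian define

$$\sigma(a)^2=\sum_e\ell_e\operatorname{dist}(a_e,\mathbb Z)^2,\qquad \Psi(a)=\tfrac14\big(\sqrt{\ell_e}\,\exp(2\pi i a_e)\big)_{e\in E}.$$

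Since $4\operatorname{dist}(t,\mathbb Z)\le|\exp(2\pi it)-1|\le2\pi\operatorname{dist}(t,\mathbb Z)$, the *phase map* $\Psi$ satisfies

$$\sigma(a-a')\le\|\Psi(a)-\Psi(a')\|\le\tfrac\pi2\,\sigma(a-a').\tag{2}$$

Write $\sigma(x,y)=\sigma(\Phi(y)-\Phi(x))$. Then $\sigma(x,y)^2=\sum_e\ell_e\operatorname{dist}(f^{xy}_e,\mathbb Z)^2$ and $\sigma(x,y)\le d_{\rm Trop}(x,y)$.

### 3.2 Heavy Edges

Call an edge *heavy* for $(x,y)$ if $|f^{xy}_e|>\frac12$, and let $B_{xy}$ be the set of heavy edges. For an edge set $J$, let $\ell(J)$ be its total length.

**Lemma 3.1 (Heavy-edge inequality).** *If $B_{xy}\cup J$ contains a path from $x$ to $y$, then*
$$d_{\rm Trop}(x,y)^2\le\sigma(x,y)^2+\ell(J).$$

Thus whatever the phase map misses must be paid for, on every path from $x$ to $y$, by the length of edges that are not heavy. This replaces the difference in (1) by a sum of nonnegative terms.

### 3.3 Excluded Minors

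**Theorem 3.2 (Excluded minors).** *Let $h\ge4$.*

1. *If $G$ has no $K_h$ minor, then $c_2(\Gamma,d_{\rm Trop})\le3600h^2$ for all edge lengths.*
2. *If $G$ has a $K_h$ minor, then $c_2(\Gamma,d_{\rm Trop})\ge c\sqrt{\log h}$ for some edge lengths, where $c>0$ is universal.*

The proof uses a different metric $m_s$ at each scale $s$. It measures a chain by its average absolute value on the portion of $\Gamma$, of length $s$, where that value is largest. By Lemma 3.1, $m_s(x,y)\ge\frac12$ at every scale up to the squared distance missed by the phase map. By Hardy's inequality, the sum of $s\,m_s^2$ over all dyadic scales is at most $8d_{\rm Trop}^2$. So coordinates from all scales can be concatenated with no loss depending on the number of scales.

### 3.4 Arbitrary Graphs

**Theorem 3.3 (Sharp dependence on the genus).** *There are universal constants $c,C>0$ such that, for all $g\ge1$,*
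$$c\sqrt{\log(g+1)}\ \le\ \sup_{\Gamma\text{ of genus }g}c_2(\Gamma,d_{\rm Trop})\ \le\ C\sqrt{\log(g+1)}.$$

Here the second part of the embedding consists of characters of the Jacobian, each supported on a random half of a cut. They detect the parity of the number of heavy edges in the cut.

### 3.5 The Whole Jacobian

A *bond* is an edge cut whose two sides are connected. Let $b(G)$ be the largest number of edges in a bond. The *banana graph* $\Theta_N$ consists of $N$ parallel edges. It is a minor of $G$ exactly when $b(G)\ge N$.

**Theorem 3.4 (Bonds).** *If $G$ has at least one edge, then*
$$\sqrt{\ln b(G)}\ \le\ \sup_{\ell}\,c_2(\operatorname{Jac}(\Gamma))\ \le\ \tfrac\pi2\sqrt{2b(G)+9}.$$

Theorems 3.2 and 3.4 give the following at once.

**Corollary 3.5 (Two dichotomies).** *Let $\mathcal C$ be a class of connected loopless multigraphs that is closed under taking connected loopless minors. Allow all edge lengths.*

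1. *The distortions $c_2(\Gamma,d_{\rm Trop})$ are bounded over $\mathcal C$ if and only if $\mathcal C$ omits some $K_h$.*
2. *The distortions $c_2(\operatorname{Jac}(\Gamma))$ are bounded over $\mathcal C$ if and only if $\mathcal C$ omits some $\Theta_N$.*

## 4 Examples

**A loop.** Two points at distance $t$ on a loop of length $L$ have $d_{\rm Trop}^2=t^2/L$. For small $t$ the cancellation in (1) is almost complete. Here $\sigma=d_{\rm Trop}$, so the phase map suffices.

**Bananas.** The two vertices of $\Theta_N$, with unit lengths and $N\ge2$, have $d_{\rm Trop}^2=1-1/N$ and $\sigma^2=1/N$. No edge is heavy, and for large $N$ the phase map misses almost all of the distance. The Abel–Jacobi image still has bounded distortion, while the Jacobian needs at least $\sqrt{\ln N}$.

**Neuronal skeleta.** The graphs of Zhang et al. (2026) are trees in which some leaves are joined to the root. Deleting the root leaves a forest, so there is no $K_4$ minor. Their matrices $d_\Gamma-M_{AG}$ are therefore within a universal factor, entry by entry, of Euclidean distance matrices. These graphs include subdivisions of all bananas, so their Jacobians have unbounded distortion.

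## 5 Conclusion

When a minor is excluded, the path metric minus the effective resistance is a squared Euclidean distance up to a constant factor. In general the worst distortion is $\Theta(\sqrt{\log g})$.

Two rates remain undetermined. The dependence on $h$ lies between $\sqrt{\log h}$ and $h^2$, and the dependence on the bond size lies between $\sqrt{\log b}$ and $\sqrt b$. We also do not know whether the inequality $c_2(\Gamma,\sqrt{d_\Gamma})\le c_2(\Gamma,d_{\rm Trop})$ of Lemma A.5 can be reversed up to a universal constant.

## A Mathematical Foundations and Proofs

| Statement in the main text | Established in |
|---|---|
| Lemma 3.1 | A.2 |
| Theorem 3.2(1) | A.3–A.5 |
| Theorem 3.3, upper bound | A.6 |
| Theorem 3.2(2) and Theorem 3.3, lower bound | A.7 |
| Theorem 3.4 | A.8 |

### A.1 Standing conventions

We abbreviate $d=d_\Gamma$, $r=M_{AG}$ and $\rho=d_{\rm Trop}$, and drop the arguments $(x,y)$ when they are fixed. Besides Hardy's inequality, we use four cited results.

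**(F1)** (Zhang et al., 2026, Theorem 3.3 and Appendix A.) The function $r$ is a metric, and $\sqrt r$ is Euclidean. The potential of $f^{xy}$ with $u(x)=0$ satisfies $0\le u\le u(y)=r(x,y)$. For a shortest path $\gamma$ from $x$ to $y$,
$$\rho^2=\|[\gamma]-f^{xy}\|_\ell^2=d-r.$$
Subdivision changes none of $d,r,\rho$.

**(F2)** (Fakcharoenphol et al., 2004.) For every $n$-point metric space $(A,d)$ there is a random weighted tree $T$ containing $A$ such that, on $A$, always $d_T\ge d$ and $\mathbb E\,d_T\le O(\log(n+1))\,d$.

**(F3)** (See Friedman, 2008.) There is $\lambda_0>0$ such that, for every even $n\ge4$, some simple cubic graph $X_n$ on $n$ vertices has second smallest Laplacian eigenvalue at least $\lambda_0$.

**(F4)** (Heimendahl et al., 2022, Theorem 2.3.) If $D=c_2(\mathbb R^n/\Lambda)$, there are weights $z_u\ge0$ on the dual lattice with
$$4\pi^2\sum_uz_u\,uu^\top\preceq D^2I,\qquad\operatorname{dist}(a,\Lambda)^2\le4\sum_uz_u\sin^2(\pi\langle u,a\rangle)\quad\text{for all }a.$$

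We also use two standard compactness facts. The distortion of a space is the supremum of the distortions of its finite subsets. Distortion is lower semicontinuous under pointwise convergence of pseudometrics. Both hold because pointwise limits of positive semidefinite kernels are positive semidefinite.

Subdivision preserves the genus and, for $h\ge4$, the absence of a $K_h$ minor. For the upper bounds in Theorems 3.2 and 3.3 it therefore suffices to embed the vertex set $V$ of an arbitrary model.

### A.2 Two consequences of the distance identity

*Proof of Lemma 3.1.* Assume $x\ne y$. Write $f=f^{xy}$ and $B=B_{xy}$, and let $u$ be as in (F1). To each edge attach the open interval between the potentials of its ends. This interval lies in $[0,r]$ and has length $\ell_e|f_e|$.

Let $t\in(0,r)$ not be the potential of a vertex. The edges whose intervals contain $t$ form a cut separating $x$ from $y$, and the current crosses all of them in the same direction. Their values $|f_e|$ thus sum to $1$. Hence $|f_e|\le1$ for every edge, and the intervals of heavy edges are pairwise disjoint. In particular $\sum_{e\in B}\ell_e|f_e|\le r$.

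The distance from $f_e$ to $\mathbb Z$ is $1-|f_e|$ on $B$ and $|f_e|$ elsewhere. Therefore
$$\sigma^2=\sum_e\ell_ef_e^2+\sum_{e\in B}\ell_e(1-2|f_e|)\ \ge\ r+\ell(B)-2r=\ell(B)-r.$$
By hypothesis $d\le\ell(B)+\ell(J)$. So $\rho^2=d-r\le\sigma^2+\ell(J)$. ∎

**Lemma A.1 (Geodesics stay close).** *If $p$ lies on a shortest path from $x$ to $y$, then $\rho(x,p)\le\rho(x,y)$.*

*Proof.* We have $d(x,y)=d(x,p)+d(p,y)$ and $r(x,y)\le r(x,p)+r(p,y)$. Subtracting gives $\rho(x,y)^2\ge\rho(x,p)^2+\rho(p,y)^2$. ∎

### A.3 A metric for each scale

For $s>0$ define a norm on $\mathbb R^E$ by
$$\|a\|_{(s)}=\frac1s\max\Big\{\sum_e\omega_e|a_e|\ :\ 0\le\omega_e\le\ell_e,\ \sum_e\omega_e\le s\Big\}.$$
Regard $|a|$ as a function on $\Gamma$, and let $a^*$ be its nonincreasing rearrangement on $(0,\infty)$, extended by zero. Then $\|a\|_{(s)}=\frac1s\int_0^sa^*$, which is nonincreasing in $s$. Put
$$m_s(x,y)=\min_{j\in\mathcal F_{\mathbb Z}(x,y)}\|j-f^{xy}\|_{(s)}.$$
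This is a pseudometric on $V$, because $f^{yx}=-f^{xy}$ and $f^{xz}=f^{xy}+f^{yz}$. From now on, sums over $s$ run over $\{2^k:k\in\mathbb Z\}$.

**Lemma A.2.** *For all $x,y\in V$:*

1. *$m_s\le\rho/\sqrt s$;*
2. *$\sum_s s\,m_s^2\le8\rho^2$;*
3. *if $s\le\rho^2-\sigma^2$, then $m_s\ge\frac12$.*

*Proof.* Let $a=[\gamma]-f^{xy}$ for a shortest path $\gamma$. Then $\|a\|_\ell=\rho$ and $m_s\le\|a\|_{(s)}$.

(1) Cauchy–Schwarz gives $\|a\|_{(s)}\le\|a\|_\ell/\sqrt s$.

(2) By monotonicity and Hardy's inequality,
$$\sum_s s\|a\|_{(s)}^2\le2\sum_s\int_{s/2}^s\|a\|_{(t)}^2\,dt=2\int_0^\infty\Big(\frac1t\int_0^ta^*\Big)^2dt\le8\int_0^\infty(a^*)^2=8\rho^2.$$

(3) Let $j\in\mathcal F_{\mathbb Z}(x,y)$, and let $J$ be the set of edges in its support that are not heavy. The support of a unit flow contains a path from $x$ to $y$, so Lemma 3.1 gives $\ell(J)\ge s$. On $J$ we have $|j_e|\ge1$ and $|f^{xy}_e|\le\frac12$. Hence $\|j-f^{xy}\|_{(s)}\ge\frac12$. ∎

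### A.4 Random partitions that preserve connected sets

The pseudometric $m_s$ need not be a path metric on $G$. We therefore need a partition lemma that treats connectivity and distance separately.

**Lemma A.3.** *Let $G$ have no $K_h$ minor, and let $m$ be any pseudometric on $V$. Call a vertex set small if it induces a connected subgraph and has $m$-diameter at most $1$. There is a random partition of $V$ into parts of $m$-diameter at most $48h^2$ such that each small set lies in one part with probability at least $\frac12$.*

*Proof idea.* Cut the graph repeatedly into random bands around roots that are far apart. If $h$ roots were ever needed, the paths descending to them would form a $K_h$ minor.

*Proof.* Delete all edges whose ends are at $m$-distance more than $1$. The small sets are unchanged, and the two ends of each remaining edge form a small set.

For a connected vertex set $H$, let $\operatorname{hop}_H$ be the distance in the auxiliary graph on $H$ that joins two vertices whenever they lie in a common small subset of $H$. It is finite, and $m\le\operatorname{hop}_H$. Given a root $o\in H$, call $\operatorname{hop}_H(o,v)$ the *level* of $v$.

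*Descents.* A vertex $v$ of level $k\ge1$ lies in a small subset of $H$ together with a vertex of level $k-1$. All vertices of this set have level $k$ or $k-1$. Follow a path inside it from $v$ until the first vertex of level $k-1$, and repeat from there. This gives a path in $H$ from $v$ to $o$ with nonincreasing levels, which we call a *descent*. Its initial segment up to any vertex of level $k'$ is a concatenation of at most $k-k'+1$ small subpaths.

*The procedure.* Put $w=2h$ and $\Delta=6wh=12h^2$. We maintain connected pieces, each with a list of roots. We start from the components of the graph, with empty lists.

A piece is *final* if each of its vertices is within $m$-distance $\Delta$ of a listed root. In a piece $H$ that is not final, choose a vertex $o$ at $m$-distance more than $\Delta$ from all listed roots, and append it to the list. Group the levels $\operatorname{hop}_H(o,\cdot)$ into bands of $w$ consecutive integers, with a uniformly random offset. Replace $H$ by the connected components of the bands, each of which inherits the list.

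*No list reaches length $h$.* Suppose one does. Then there are pieces $H_1\supseteq\dots\supseteq H_h$ and roots $o_i\in H_i$ at pairwise $m$-distances more than $\Delta$, where $H_{i+1}$ is a component of a band of $H_i$ around $o_i$.

We show, for $i=h,\dots,1$, that $H_i$ contains disjoint, connected, pairwise adjacent sets $A_i,\dots,A_h$ and vertices $v_j\in A_j$ such that

- (a) $m(v_j,o_j)\le3w(h-i)$;
- (b) $\operatorname{hop}_{H_i}(v_j,A_k)>w$ whenever $k\ne j$.

For $i=1$ this is a $K_h$ minor, a contradiction. For $i=h$ take $A_h=\{o_h\}$ and $v_h=o_h$.

Assume the claim for $i+1$. Measure levels in $H_i$ from $o_i$, and let $[L,L+w)$ be the band containing $H_{i+1}$. The level of $o_{i+1}$ exceeds $\Delta$, so $L>\Delta-w\ge5w$.

For each $j>i$ take a descent in $H_i$ from $v_j$ to $o_i$. Its *head* $Q_j$ consists of its vertices of level at least $L-4w$, and its *tail* consists of the rest. Define
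$$A_j'=A_j\cup Q_j\quad(j>i),\qquad A_i'=\text{the union of the tails}.$$
Let $v_j'$ be a vertex of $Q_j$ of level $L-2w$, and let $v_i'=o_i$. All the new sets are connected, since every tail contains $o_i$. They are pairwise adjacent, since each descent joins $A_j'$ to $A_i'$.

We check disjointness.

- The set $A_i'$ has levels below $L-4w$, and the other sets do not.
- The vertices of $Q_j$ of level at least $L$ form an initial segment of the descent that stays in the band, hence in $H_{i+1}$. They are within $\operatorname{hop}_{H_{i+1}}$-distance $w$ of $v_j$, so by (b) they avoid $A_k$ for $k\ne j$. The remaining vertices of $Q_j$ lie outside $H_{i+1}$.
- The head $Q_j$ is within $m$-distance $5w$ of $v_j$. By (a) it is within $3w(h-2)+5w=3wh-w$ of $o_j$. So distinct heads are at $m$-distance more than $2w$.

Property (a) for $i$ follows from $m(v_j',v_j)\le3w$. For (b), let $j>i$. The level of $v_j'$ differs by at least $2w$ from all levels in $A_i'$ and in the old sets $A_k$, and $v_j'$ is at $m$-distance more than $2w$ from the other heads. Finally, $v_i'$ has level $0$, while every $A_j'$ with $j>i$ has levels at least $L-4w>w$. This completes the induction.

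*The partition.* All pieces are thus final after at most $h-1$ rounds. Choose $\theta$ uniformly in $[\Delta,2\Delta]$. Split each final piece by assigning every vertex to the first listed root within $m$-distance $\theta$. The parts have diameter at most $4\Delta=48h^2$.

A small set contained in a piece occupies at most two consecutive levels and is connected. So a round splits it with probability at most $1/w$. In the last step, each listed root splits it with probability at most $1/\Delta$. The total is at most $(h-1)(1/w+1/\Delta)<\frac12$. ∎

### A.5 The embedding of a minor-free graph

*Proof idea.* We want coordinates that are Lipschitz for $m_s$, but Lemma A.3 protects only connected sets. We therefore use $m_s$ only between points that are close in $\rho$, where Lemma A.1 supplies a connecting path.

*Proof of Theorem 3.2(1).* Put $\varepsilon=1/(400h^2)$. For each dyadic $s$ define
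$$\kappa_s(x,y)=\begin{cases}m_s(x,y)/\varepsilon&\text{if }\rho(x,y)\le\varepsilon\sqrt s,\\ 1&\text{otherwise.}\end{cases}$$
By Lemma A.2(1), $\kappa_s\le1$. By Lemma A.2(2),
$$\sum_s s\,\kappa_s^2\le\sum_{s<\rho^2/\varepsilon^2}s+\varepsilon^{-2}\sum_s s\,m_s^2\le10\rho^2/\varepsilon^2.\tag{3}$$
Let $\hat\kappa_s(x,y)$ be the minimum of $\sum_i\kappa_s(x_{i-1},x_i)$ over all vertex sequences $x=x_0,\dots,x_k=y$. This is a pseudometric with $\hat\kappa_s\le\kappa_s$.

*Balls lie in connected sets.* Let $R_x$ be the component containing $x$ of the subgraph induced by $\{p:m_s(x,p)\le2\varepsilon\}$. We claim that
$$\hat\kappa_s(x,y)<1\ \Longrightarrow\ y\in R_x.\tag{4}$$
In a sequence of cost less than $1$, every step has $\rho(x_{i-1},x_i)\le\varepsilon\sqrt s$, and $m_s(x,x_i)<\varepsilon$ for all $i$. Join consecutive terms by shortest paths in $G$. By Lemmas A.1 and A.2(1), a vertex $p$ on the $i$th path has
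$$m_s(x_{i-1},p)\le\rho(x_{i-1},p)/\sqrt s\le\varepsilon.$$
The resulting walk from $x$ to $y$ stays within $m_s$-distance $2\varepsilon$ of $x$. This proves (4).

*One scale.* Apply Lemma A.3 with $m=m_s/(4\varepsilon)$. Every $R_x$ is small, and the parts have $m_s$-diameter at most $192\varepsilon h^2<\frac12$. Select each part independently with probability $\frac12$, and let $U$ be the union of the selected parts. Define the random variable
$$\phi_s(x)=\min_{p\in U}\hat\kappa_s(x,p),$$
with value $1$ if $U$ is empty. Always $|\phi_s(x)-\phi_s(y)|\le\kappa_s(x,y)$.

Suppose $s\le\rho(x,y)^2-\sigma(x,y)^2$. By Lemma A.2(3), $x$ and $y$ lie in different parts. With probability at least $\frac18$, the set $R_x$ lies in one part, that part is not selected, and the part of $y$ is selected. Then $\phi_s(y)=0$, and $\phi_s(x)=1$ by (4). Hence
$$\mathbb E\,|\phi_s(x)-\phi_s(y)|^2\ge\tfrac18\qquad\text{whenever }s\le\rho^2-\sigma^2.\tag{5}$$

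*All scales.* Regard $\phi_s(x)$ as a vector in $L^2$ of the probability space, and set
$$F(x)=\Psi(\Phi(x))\ \oplus\ \bigoplus_s\sqrt{8s}\,\big(\phi_s(x)-\phi_s(q)\big).$$
The sum converges by (3). By (2) and (3),
$$\|F(x)-F(y)\|^2\le\tfrac{\pi^2}4\rho^2+80\rho^2/\varepsilon^2\le81\rho^2/\varepsilon^2.$$
The dyadic numbers not exceeding a number $t\ge0$ sum to at least $t$. So (2) and (5) give
$$\|F(x)-F(y)\|^2\ge\sigma^2+\sum_{s\le\rho^2-\sigma^2}s\ \ge\ \rho^2.$$
The distortion is at most $9/\varepsilon=3600h^2$. ∎

### A.6 The embedding by parities of cuts

**Lemma A.4 (after Gupta et al., 2004).** *If $G$ has genus $g\ge1$, there is a random weighted tree $T$ containing $V$ such that $d_T\ge d$ on $V$ and $\mathbb E\,d_T(e^-,e^+)\le\alpha\ell_e$ for every edge, where $\alpha=O(\log(g+1))$.*

*Proof.* Pendant trees can be removed and reattached at the end, so assume all degrees are at least $2$. Let $A$ be the set of vertices of degree at least $3$, or a single vertex if there are none. Then $|A|\le2g$. The edges split into paths and cycles whose ends lie in $A$ and whose inner vertices do not.

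Take the tree of (F2) on $(A,d)$, with expected stretch $\alpha_0=O(\log(g+1))$. Independently, delete one edge from each of these paths and cycles $P$, choosing $e$ with probability $\ell_e/\ell(P)$. Attach the two remaining paths to the tree at their ends in $A$. The resulting tree has $d_T\ge d$ by the triangle inequality. For $e\in P$,
$$\mathbb E\,d_T(e^-,e^+)\le\ell_e+\frac{\ell_e}{\ell(P)}\big(\ell(P)+\alpha_0\ell(P)\big)=(2+\alpha_0)\ell_e.\qquad∎$$

*Proof of the upper bound in Theorem 3.3.* For $S\subseteq V$, let $E_S$ be the set of edges with exactly one end in $S$. Put $\eta_e=1$ if $e$ leaves $S$ and $\eta_e=-1$ if it enters. Define a map on the Jacobian by
$$P_S(a)=2^{-|E_S|/2}\Big(\exp\Big(2\pi i\sum_{e\in Y}\eta_ea_e\Big)\Big)_{Y\subseteq E_S}.$$
Its coordinates are multiples of characters, so $\|P_S(a)-P_S(a')\|$ depends only on $a-a'$.

A circulation satisfies $\sum_{e\in E_S}\eta_ea_e=0$. For a uniformly random $Y$ we can therefore write $2\sum_{e\in Y}\eta_ea_e=\sum_{e\in E_S}\xi_ea_e$, with independent uniform signs $\xi_e$. Consequently
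$$\|P_S(a)-P_S(0)\|^2=\mathbb E\Big|\exp\Big(\pi i\sum_{e\in E_S}\xi_ea_e\Big)-1\Big|^2=2-2\prod_{e\in E_S}\cos(\pi a_e).\tag{6}$$
The middle expression is at most $\pi^2\sum_{e\in E_S}a_e^2$.

Each edge of the tree $T$ from Lemma A.4 determines a set $S\subseteq V$, namely the vertices it separates from $q$. Let $z_S$ be the expected total length of the tree edges that determine $S$. Then $\sum_{S:\,e\in E_S}z_S=\mathbb E\,d_T(e^-,e^+)\le\alpha\ell_e$. Put
$$F=\Big(\Psi\oplus\bigoplus_S\sqrt{z_S/2}\;P_S\Big)\circ\Phi.$$

Fix $x\ne y$ and a shortest path $\gamma$ between them. Write $f=f^{xy}$, $B=B_{xy}$ and $a=[\gamma]-f$. Since $\|a\|_\ell=\rho$, the estimates above give
$$\|F(x)-F(y)\|^2\le\tfrac{\pi^2}4(1+2\alpha)\rho^2.$$

For the lower bound, let $O$ be the set of vertices of odd degree in the edge set $\gamma\triangle B$. Since $|f_e|\le1$, we have $\cos(\pi f_e)<0$ exactly on $B$. Also $|(\gamma\triangle B)\cap E_S|\equiv|O\cap S|\pmod 2$. Hence
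$$\prod_{e\in E_S}\cos(\pi a_e)=(-1)^{|O\cap S|}\prod_{e\in E_S}|\cos(\pi f_e)|.$$
So (6) is at least $2$ whenever $|O\cap S|$ is odd. Let $W$ be the total length of the edges of $T$ that split $O$ into two odd parts. We obtain
$$\|F(x)-F(y)\|^2\ge\sigma^2+\mathbb E\,W.$$

These tree edges form a forest whose odd-degree vertices are exactly $O$. The forest is therefore an edge-disjoint union of paths that pair up $O$. Replace each path by a shortest path of $G$ with the same ends, and let $J$ be the symmetric difference of these paths. Then $\ell(J)\le W$, and the odd-degree vertices of $J$ are $O$.

The odd-degree vertices of $B\triangle J$ are thus $x$ and $y$, so $B\cup J$ contains a path from $x$ to $y$. Lemma 3.1 gives $W\ge\rho^2-\sigma^2$ for every outcome of $T$. Hence $\|F(x)-F(y)\|\ge\rho$, and the distortion is at most $\frac\pi2\sqrt{1+2\alpha}$. ∎

### A.7 Lower bounds for the Abel–Jacobi image

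**Lemma A.5.** *$c_2(\Gamma,\sqrt d)\le c_2(\Gamma,\rho)$.*

*Proof.* Take the direct sum of an embedding of $\rho$ with distortion $D$ and an isometric embedding of $\sqrt r$. Its squared distances lie between $\rho^2+r=d$ and $D^2\rho^2+r\le D^2d$. ∎

We now apply the usual expander argument. Give the graph $X_n$ of (F3) unit lengths, and let $F$ embed $\sqrt d$ with distortion $D$. A ball of radius $t$ has at most $3\cdot2^t$ vertices, so at least half of all ordered pairs have $d\ge\log_2n-3$. The spectral gap gives
$$\frac{n^2}2(\log_2n-3)\le\sum_{x,y}\|F(x)-F(y)\|^2\le\frac{2n}{\lambda_0}\sum_e\|F(e^+)-F(e^-)\|^2\le\frac{3n^2D^2}{\lambda_0}.$$
Thus $c_2(V(X_n),\sqrt d)=\Omega(\sqrt{\log n})$. The genus of $X_n$ is $n/2+1$, so Lemma A.5 gives the lower bound in Theorem 3.3. Small values of $g$ are covered by $c_2\ge1$.

For Theorem 3.2(2), take the even $n\in\{h-1,h\}$. Then $X_n$ is a minor of $G$. Realize it by disjoint trees in $G$, with one connecting edge for each edge of $X_n$. Give the connecting edges length $1$, the tree edges length $t$, and all other edges length $1/t$. Choose one vertex in each tree. As $t\to0$, the path metric on these vertices converges to that of $X_n$. Lower semicontinuity and Lemma A.5 finish the proof. ∎

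### A.8 Bonds and the distortion of the Jacobian

*Proof of the upper bound in Theorem 3.4.* Put $b=b(G)$, and let $a\in Z_1$ have minimal norm in its class. Clearly $\sigma(a)\le\|a\|_\ell$. By (2), it suffices to prove that $\|a\|_\ell^2\le(2b+9)\sigma(a)^2$.

We first recall the potential behind the description of the Voronoi cell as a zonotope (de Jong and Shokrieh, 2018). Minimality gives $2|\langle a,c\rangle_\ell|\le\|c\|_\ell^2$ for every oriented circuit $c$. Charge $\ell_e(\frac12+a_e)$ for traversing $e$ forwards and $\ell_e(\frac12-a_e)$ for traversing it backwards. No closed walk has negative cost. Let $\varphi(v)$ be the least cost of a walk from $q$ to $v$. The slopes $p_e=(\varphi(e^+)-\varphi(e^-))/\ell_e$ then satisfy $|p_e-a_e|\le\frac12$.

Reorient the edges so that $p_e\ge0$, and hence $a_e\ge-\frac12$. Call $e$ *large* if $a_e\ge\frac34$ and *negative* if $a_e<0$. Then:

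- a large edge has $a_e\le3p_e$;
- a negative edge has $p_e\le\frac12$ and $|a_e|=\operatorname{dist}(a_e,\mathbb Z)$;
- an edge that is not large has $|a_e|\le3\operatorname{dist}(a_e,\mathbb Z)$.

Let $t$ not be a value of $\varphi$. The cut $\{e:\varphi(e^-)<t<\varphi(e^+)\}$ is a disjoint union of bonds, each oriented from one side to the other. Indeed, for each component $S$ of $\{\varphi<t\}$ and each component $S'$ of $G-S$, the edges from $S$ to $S'$ form such a bond.

On each of these bonds the values $a_e$ sum to zero. Let $\nu$ be the sum of $|a_e|$ over its negative edges. If the bond has a large edge, then $\nu\ge\frac34$, and within the bond
$$\sum_{\rm large}a_e\le\nu\le\tfrac43\nu^2\le\tfrac43b\sum_{\rm negative}a_e^2.$$
The outer inequality is trivial if there is no large edge.

Sum over the bonds and integrate over $t$. The edge $e$ is counted on an interval of length $\ell_ep_e$, so
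$$\sum_{\rm large}\ell_ea_e^2\le3\sum_{\rm large}\ell_ep_ea_e\le4b\sum_{\rm negative}\ell_ep_ea_e^2\le2b\,\sigma(a)^2.$$
The edges that are not large contribute at most $9\sigma(a)^2$. ∎

*Proof of the lower bound in Theorem 3.4.* First consider $\Theta_N$ with unit lengths and $N\ge2$. Here $Z_1=\{a\in\mathbb R^N:\sum_ea_e=0\}$, and $H_1$ is the root lattice $A_{N-1}$.

An integer vector with coordinate sum $k\ge0$ has squared norm at least $k$. Its projection to $Z_1$ therefore has squared norm at least $k-k^2/N$. We use this twice.

- For $1\le k\le N$, let $a^{(k)}$ be the projection of a $0/1$ vector with $k$ ones. Then $\operatorname{dist}(a^{(k)},H_1)^2=k-k^2/N$.
- Each dual lattice vector $u$ is the projection of an integer vector with coordinate sum $Nt_u\in\{0,\dots,N-1\}$. Then $\|u\|^2\ge Nt_u(1-t_u)$, and $\langle u,a^{(k)}\rangle\equiv-kt_u\pmod1$.

Apply (F4) to $a^{(k)}$, divide by $k^2$, and sum over $k$. The Fourier series $\sum_{k\ge1}k^{-2}\sin^2(\pi kt)=\frac{\pi^2}2t(1-t)$, valid for $0\le t\le1$, gives
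$$\sum_{k=1}^N\Big(\frac1k-\frac1N\Big)\le2\pi^2\sum_uz_ut_u(1-t_u)\le\frac{2\pi^2}N\sum_uz_u\|u\|^2\le\frac{D^2}2.$$
The last step takes the trace in (F4). Hence $D^2\ge\sum_{k=2}^N2/k\ge\ln N$.

Now let $G$ have a bond with $N=b(G)\ge2$ edges; the case $b(G)=1$ is trivial. Orient these edges from one side to the other and give them length $1$. Give all other edges length $t$.

Both sides of the bond are connected. So restriction to the bond maps the real circulations of $G$ onto those of $\Theta_N$, and the integral circulations onto the integral ones. For $a\in Z_1(G)$, the distance from $a$ to $H_1(G)$ is at least the distance from its restriction to $H_1(\Theta_N)$. Lifting a nearest lattice vector shows that the first distance converges to the second as $t\to0$. By lower semicontinuity,
$$\sup_\ell c_2(\operatorname{Jac}(\Gamma))\ge c_2(\operatorname{Jac}(\Theta_N))\ge\sqrt{\ln b(G)}.\qquad∎$$
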